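# How much of the likelihood's advantage survives a specification search?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen and Dumitrescu showed that an estimator derived from a correctly specified likelihood has smaller out-of-sample risk than the innate estimator, which maximizes the objective in sample. We weaken the hypothesis: only one of $M$ candidate likelihoods need be correct, and we are not told which. We construct an estimator that still improves on the innate estimator, however the other candidates are misspecified. Up to an arbitrarily small loss, its gain is at least a Gaussian distortion-rate function evaluated at $\log M$. This is the original gain when $M=1$. It is a fraction $M^{-2/k}$ of that gain when the likelihoods help equally in all $k$ directions. For $k\ge3$, a second estimator keeps most of this fraction and is never worse than the innate estimator, even if every candidate is wrong. Bounds that cover all estimators determine the best possible guarantee, with its exact constant for large $k$ and its exact order in $M$ for every fixed $k$.

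Keywords: Estimation, Specification Search, Local Misspecification, Shrinkage, Rate Distortion

JEL Classification: C13, C18, C52

## 1 Introduction

A parameter $\theta\in\mathbb R^k$ is often estimated from one sample, $\mathcal X$, in order to make a criterion $Q(\mathcal Y,\theta)$ large on another sample, $\mathcal Y$. Hansen and Dumitrescu (2020), henceforth HD, compare two ways of doing this. The *innate* estimator $\hat\theta$ maximizes $Q(\mathcal X,\theta)$. The *likelihood-based estimator* (LBE) fits a model by maximum likelihood and reports the $\theta$ that is optimal under the fitted model. The main result of HD, their Theorem 2, is that the LBE has the smaller asymptotic risk if the likelihood is correctly specified.

A researcher is more likely to have a list of plausible likelihoods than one that is known to be correct. HD close by asking whether a doubtful likelihood should be replaced by another one or by the innate estimator, and they warn that searching invites overfitting. We ask what becomes of their theorem when all we know is that one of $M$ candidates is correct.

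A small example shows the difficulty. Let $X_{1t}\sim N(\vartheta,1)$ and $X_{2t}\sim N(\mu/\sqrt n,1)$ be independent, and suppose that we forecast $X_{1t}+X_{2t}$ under quadratic loss. Three candidates assert that $\mu=-2$, $\mu=0$ and $\mu=2$, and the second is correct. In the units used below, the innate estimator has risk $1$ and the correct LBE has risk $1/2$. The LBE of the best-fitting candidate has risk $1/2+4\Phi(-1)\approx1.13$. Selection has therefore reversed the ranking in HD's theorem.

We show that a different use of the candidates restores the ranking for every $M$. The results are easiest to describe when each likelihood, if correct, reduces the variance equally in all directions.

- A fraction arbitrarily close to $M^{-2/k}$ of the advantage of the correct LBE can be guaranteed (Theorem 1). For fixed $k$ and large $M$, this improves to order $M^{-2/k}\log M$ (Theorem 2).
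- For $k\ge3$, a fraction arbitrarily close to $c_kM^{-2/k}$ can be guaranteed by an estimator that is never worse than the innate estimator. Here $c_3\approx0.67$ and $c_k\to1$ (Theorem 3).
- No estimator can improve the order $M^{-2/k}\log M$ for fixed $k$. As $k\to\infty$ with $\log M=o(k^2)$, none can guarantee more than $(1+o(1))M^{-2/k}$ (Theorem 4).

Much of the related literature concerns a single model. Elmachtoub et al. (2023) strengthen the ranking under correct specification to stochastic dominance, and Lan et al. (2025) examine it under local misspecification. Bickel (1984), Armstrong et al. (2024) and Andrews et al. (2026) study optimal compromises between a restricted and an unrestricted estimator. Hansen (2016) and Cheng et al. (2019) show that shrinkage toward a restricted estimator can dominate the unrestricted one.

With several candidates, the hazards of selection are well known (Leeb and Pötscher, 2005). The closest positive results are those of George (1986), who constructs minimax estimators of a normal mean that shrink toward several targets, and the aggregation bounds of Leung and Barron (2006) and Dalalyan and Salmon (2012). The aggregation bounds add a penalty proportional to $\log M$ to the risk of the best candidate. They promise no improvement on the innate estimator once $\log M$ exceeds a multiple of $k$. Our guarantee is multiplicative and stays positive for every $M$ and $k$.

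Several of our tools are borrowed. The risk identity is due to Stein (1981), and the link between minimax estimation and differential operators goes back to Brown (1971) and Bickel (1981). For an $M$-point prior on a spherical normal mean, the factor $M^{-2/k}$ follows from Brown's identity and the inequality of Stam (1959); see Guo et al. (2011) for related bounds. We need more, because the candidates are random and arbitrarily correlated, and because one feasible estimator must work at every level of misspecification.

Section 2 gives the framework and the guarantees, and Section 3 shows that they are sharp. Section 4 concludes. The proofs are in two appendices.

## 2 Theoretical Framework

As in HD, $\mathcal X$ and $\mathcal Y$ each contain $n$ observations from a stationary process, whose law may depend on $n$. Let $\theta_*$ maximize $\mathbb EQ(\mathcal Y,\theta)$. Candidate $j\in\{1,\dots,M\}$ gives an LBE, $\tilde\theta_j$, with pseudo-true value $\theta_j$. We hold $M$ and $k$ fixed as $n\to\infty$, and any limits in $M$ or $k$ are taken afterwards.

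**Assumption 1.** *(i) There are a positive definite matrix $A$ and random vectors $\mathcal S_n$ such that, uniformly for bounded $h$,*

$$Q(\mathcal Y,\theta_*+h/\sqrt n)-Q(\mathcal Y,\theta_*)=h'\mathcal S_n-\tfrac12h'Ah+o_p(1).$$

*(ii) The vectors $\mathcal S_n$, $\sqrt n(\hat\theta-\theta_*)$ and $\sqrt n(\tilde\theta_j-\theta_j)$, $j\le M$, converge jointly in distribution to a centered Gaussian vector $(\mathcal S,U,U_1,\dots,U_M)$, in which $\mathcal S$ is independent of the other components.*

*(iii) $\sqrt n(\theta_j-\theta_*)\to b_j\in\mathbb R^k\cup\{\infty\}$ for each $j$.*

Parts (i) and (ii) are the usual conclusions of M-estimation theory, on which HD's Theorems 1–3 also rest. Part (iii) covers correct specification ($b_j=0$), local misspecification, and fixed misspecification ($b_j=\infty$). It always holds along a subsequence, so it does not restrict the degree of misspecification.

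**Definition 1.** Suppose that $\sqrt n(T-\theta_*)$ converges, jointly with $\mathcal S_n$, to a square-integrable $h$ that is independent of $\mathcal S$. The asymptotic criterion risk of $T$ is $R(T)=\frac12\mathbb E[h'Ah]$.

This is the mean of the limit distribution of $Q(\mathcal Y,\theta_*)-Q(\mathcal Y,T)$, which is the measure of risk used by HD. Define

$$\Sigma_j=\operatorname{var}\{A^{1/2}(U-U_j)\},\qquad H_j=\operatorname{cov}\{A^{1/2}(U-U_j),A^{1/2}U\},\qquad \Delta_j=H_j'\Sigma_j^{-1}H_j .$$

**Assumption 2.** *Each $H_j$, and hence each $\Sigma_j$, is nonsingular. Consistent estimators of $A$, $H_j$ and $\Sigma_j$ are available from $\mathcal X$.*

If likelihood $j$ is correct or local-to-correct, efficiency makes $U_j$ uncorrelated with $U-U_j$ (Hausman, 1978). Then

$$\Delta_j=H_j=\Sigma_j=A^{1/2}(\operatorname{var}U-\operatorname{var}U_j)A^{1/2}.$$

Thus $\Delta_j$ is the variance saved by the likelihood, and HD's Theorems 2 and 3 read

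$$R(\hat\theta)-R(\tilde\theta_j)=\tfrac12\operatorname{tr}\Delta_j-\tfrac12b_j'Ab_j. \tag{1}$$

The likelihoods might save variance only in an $r$-dimensional subspace. One can then apply our construction to $r$ consistently estimated orthonormal coordinates of $A^{1/2}\theta$ that span it. For finite $b_j$ the proofs are unchanged, with $r$ in place of $k$.

### 2.1 Corrected Estimators

We use the candidates only through the contrasts

$$\hat Z_j=\sqrt n\,\hat H_j^{-1}\hat A^{1/2}(\hat\theta-\tilde\theta_j).$$

If $b_j$ is finite, $\hat Z_j$ converges in distribution to

$$Z_j\sim N(-H_j^{-1}A^{1/2}b_j,\ \Delta_j^{-1}),\qquad\text{with}\quad \operatorname{cov}(Z_j,A^{1/2}U)=I. \tag{2}$$

Otherwise it converges to $Z_j=\infty$.

Let $\mathcal Z=(\mathbb R^k\cup\{\infty\})^M$ be the product of one-point compactifications. For $z\in\mathcal Z$ and $x\in\mathbb R^k$, write $z+x=(z_1+x,\dots,z_M+x)$. For a function $v$ on $\mathcal Z$, write $v_z(x)=v(z+x)$. Derivatives of functions on $\mathcal Z$ are always taken with respect to this common shift $x$.

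**Definition 2.** A *correction* is a continuous function $g:\mathcal Z\to\mathbb R^k$ such that $g_z$ is Lipschitz uniformly in $z$. It may depend on consistently estimable matrices, provided that it is jointly continuous in $z$ and these matrices. With the estimates substituted, the *corrected estimator* is

$$\check\theta=\hat\theta+n^{-1/2}\hat A^{-1/2}g(\hat Z_1,\dots,\hat Z_M).$$

**Lemma 1.** *Under Assumptions 1 and 2, a corrected estimator satisfies $Q(\mathcal Y,\check\theta)-Q(\mathcal Y,\hat\theta)\xrightarrow{d}\xi$, where*

$$\mathbb E\xi=R(\hat\theta)-R(\check\theta)=-\mathbb E[\mathcal Dg(Z)],\qquad \mathcal Dg=\tfrac12|g|^2+\operatorname{div}g .$$

We therefore want $\mathcal Dg$ to be negative whenever one of the contrasts is small. The next lemma reduces this task to an integral inequality. Let $\kappa>0$, or let $\kappa=0$ and $k\ge3$. Let $\mathcal K$ denote convolution with

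$$K(x)=\int_0^\infty e^{-\kappa t}(8\pi t)^{-k/2}e^{-|x|^2/(8t)}\,dt,$$

the Green function of $-2\nabla^2+\kappa$, where $\nabla^2$ is the Laplacian. By a *test function* we mean a compactly supported Lipschitz function on $\mathbb R^k$.

**Lemma 2.** *Let $v:\mathcal Z\to[0,\infty)$ be continuous, with the integral and Lipschitz constant of $v_z$ bounded uniformly in $z$. Suppose that, for some $\rho\in(0,1)$,*

$$\int v_zf^2\le\rho\int(2|\nabla f|^2+\kappa f^2) \tag{3}$$

*for all $z$ and all test functions $f$. Let $u_z=1+\mathcal Kv_z+\mathcal K(v_z\mathcal Kv_z)+\cdots$. Then $g(z)=2\nabla\log u_z(0)$ is a correction, and*

$$\mathcal Dg\le\kappa-v .$$

*The quantities $v$, $\rho$ and a positive $\kappa$ may depend continuously on estimable matrices, if the hypotheses hold locally uniformly in those matrices.*

### 2.2 The Case with One Correct Likelihood among Many

Let $\Delta$ be a positive definite matrix, known or consistently estimated, with eigenvalues $\delta_1\ge\dots\ge\delta_k$. It will serve as a lower bound for the variance saved by the correct likelihood. One feasible choice is the largest multiple of $\sum_j\Delta_j$ that lies below every $\Delta_j$ in the semidefinite order. If the $\Delta_j$ coincide, this choice is their common value.

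Define $\tau\in(0,\delta_1]$ and $G$ by

$$\tfrac12\sum_{i=1}^k\{\log(\delta_i/\tau)\}_+=\log M,\qquad G=G(M,\Delta)=\tfrac12\sum_{i=1}^k\min(\delta_i,\tau). \tag{4}$$

Then $2G$ is Shannon's distortion-rate function for $N(0,\Delta)$ at rate $\log M$ (Cover and Thomas, 2006, Chapter 10). Since $\prod_i\min(\delta_i,\tau)=M^{-2}\det\Delta$, we have

$$G(1,\Delta)=\tfrac12\operatorname{tr}\Delta,\qquad G(M,\delta I)=\tfrac k2\delta M^{-2/k},\qquad G(M,\Delta)\ge\tfrac k2(\det\Delta)^{1/k}M^{-2/k}.$$

Let $\Omega$ have the eigenvectors of $\Delta$ and eigenvalues $\omega_i=\{\delta_i\min(\delta_i,\tau)\}^{1/2}$. Set

$$W(z)=\min_{j\le M}\tfrac12|\Omega z_j|^2 .$$

The key step is an uncertainty inequality with $M$ centers.

**Lemma 3.** *For every $z\in\mathcal Z$ and every test function $f$,*

$$\int(2|\nabla f|^2+W_zf^2)\ge2G\int f^2 .$$

**Theorem 1 (Advantage of the likelihood after a search).** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. There is a corrected estimator for which $Q(\mathcal Y,\check\theta)-Q(\mathcal Y,\hat\theta)\xrightarrow{d}\xi$, where*

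$$\mathbb E\xi=R(\hat\theta)-R(\check\theta)\ \ge\ G(M,\Delta)-\varepsilon-\tfrac12|\Omega H_j^{-1}A^{1/2}b_j|^2 \tag{5}$$

*simultaneously for all $j$ with $\Delta_j\succeq\Delta$ and $b_j$ finite. In particular, the gain is at least $G(M,\Delta)-\varepsilon$ if any such candidate is correct, whatever the other candidates are. Moreover, for all $b_1,\dots,b_M$,*

$$R(\check\theta)\le R(\hat\theta)+\kappa,$$

*where $\kappa<\infty$ depends only on $M$, $\Delta$ and $\varepsilon$.*

For a single correct or local-to-correct likelihood, take $\Delta=\Delta_1$. Then $\Omega=H_1$, and the right side of (5) is HD's expression (1), less $\varepsilon$. In return for that $\varepsilon$, the risk stays bounded under misspecification, which the risk of the LBE does not. In the example of Section 1, the theorem guarantees a risk of at most $17/18+\varepsilon$, whichever candidate is correct.

For very long lists, a logarithmic factor can be gained.

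**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\delta$ be the smallest eigenvalue among $\Delta_1,\dots,\Delta_M$. There are a constant $c>0$, depending only on $k$, and a corrected estimator such that*

$$R(\hat\theta)-R(\check\theta)\ge c\,\delta\,M^{-2/k}(1+\log M)$$

*whenever $b_j=0$ for some $j$.*

### 2.3 The Case where Every Likelihood May Be Misspecified

When $k\ge3$, the possible loss $\kappa$ can be removed. Define

$$\gamma_k=\left\{\frac{\Gamma(k/2)}{\Gamma(k)}\right\}^{2/k},\qquad c_k=2k\gamma_k\left(1-\frac2k\right)^{k/2}.$$

Then $c_3\approx0.67$, $c_4\approx0.82$ and $c_{10}\approx0.96$, and Stirling's formula gives $c_k\to1$. Let $\nu_j=b_j'\{\operatorname{var}(U-U_j)\}^{-1}b_j$ be the noncentrality of the Hausman test of candidate $j$, with $\nu_j=\infty$ if $b_j=\infty$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $k\ge3$.*

*(i) Fix $\rho\in(0,1)$ and positive weights with $\sum_jw_j\le1$. There is a corrected estimator such that, for all $b_1,\dots,b_M$,*

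$$R(\hat\theta)-R(\check\theta)\ \ge\ \rho\,c_k\max_j\left\{w_j^{2/k}\,\tfrac k2(\det\Delta_j)^{1/k}\,e^{-\nu_j/k}\right\}\ \ge\ 0 .$$

*(ii) Let $k\to\infty$ with $\delta_1/\delta_k=O(1)$ and $\log M=O(k)$. There is a corrected estimator with $R(\check\theta)\le R(\hat\theta)$ for all $b_1,\dots,b_M$, and with*

$$R(\hat\theta)-R(\check\theta)\ge\{1-O(1/k)\}\,G(M,\Delta)$$

*whenever some candidate has $b_j=0$ and $\Delta_j\succeq\Delta$.*

Part (i) needs no common lower bound $\Delta$, and its weights allow the researcher to favor some candidates. The improvement is strict as soon as one $b_j$ is finite.

## 3 The Case with Quadratic Loss and Gaussian Likelihoods

We now show that the guarantees are sharp. Let the observations be iid, with independent components

$$X_{1t}\sim N(\vartheta,I),\qquad X_{2t}\sim N(\mu/\sqrt n,\Delta),$$

and let $Q$ be the sum of the terms $-\frac12|X_{1t}+X_{2t}-\theta|^2$. Candidate $j$ asserts that $\mu=\mu_j$ and leaves $\vartheta\in\mathbb R^k$ free. Then

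$$\hat\theta=\bar X_1+\bar X_2,\qquad\tilde\theta_j=\bar X_1+\mu_j/\sqrt n,\qquad A=I,\qquad\Delta_j=\Delta .$$

The finite-sample risk is $R_n(T)=\frac n2\mathbb E|T-\theta_*|^2$, and the Gaussian limits of Section 2 are exact. The best gain that can be guaranteed against every list is

$$G^*(M,\Delta)=\inf_{\mu_1,\dots,\mu_M}\ \sup_T\ \inf_{\vartheta,\ \mu\in\{\mu_1,\dots,\mu_M\}}\{R_n(\hat\theta)-R_n(T)\}.$$

Here $T$ ranges over all estimators and may depend on the list. Theorem 1 gives $G^*\ge G$.

**Theorem 4.** *(i) Let $\varepsilon\in(0,1]$, and let $\ell$ be the number of eigenvalues of $\Delta$ above $e^\varepsilon\tau$. Then*

$$G^*(M,\Delta)\le e^\varepsilon G(M,\Delta)+\tfrac32\,\delta_1\ell\,e^{-\varepsilon^2\ell/192}.$$

*(ii) There is an absolute constant $C$ such that*

$$G^*(M,\Delta)\le C\,(\operatorname{tr}\Delta)\,M^{-2/k}(1+k^{-1}\log M).$$

**Corollary 1.** *(i) For fixed $k$ and $\Delta$, $G^*(M,\Delta)$ is of exact order $M^{-2/k}\log M$ as $M\to\infty$.*

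*(ii) $G^*/G\to1$ along any sequence with $G/\delta_1\to\infty$. The same holds if $\Delta=\delta I$, $k\to\infty$ and $\log M=o(k^2)$.*

*(iii) In the last case, and also under the conditions of Theorem 3(ii), a gain of $(1-o(1))G^*$ is guaranteed by an estimator that is never worse than the innate estimator.*

In the regimes of part (iii), protection against the event that all candidates are wrong costs nothing to first order.

## 4 Conclusion

The superiority of likelihood-based estimation does not depend on knowing which likelihood is correct. It is enough that the correct one is on a finite list, provided that the candidates are combined suitably. The cost of a longer list is multiplicative, and it is smaller when the likelihoods help in many directions. With three or more such directions, the list can be used without ever raising the asymptotic risk above that of the innate estimator.

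Our results have limits. We have not found the exact constant for fixed $k$, or allowed $M$ to grow with $n$. Sharpness refers to the least favorable list with a given lower bound $\Delta$, and a particular list may permit a larger gain. The estimator also requires the solution of a linear integral equation in $\mathbb R^k$, whose numerical cost we have not studied.

## A Appendix: Proofs of the Results in Section 2

Throughout, $\phi$ is the standard normal density, and $C$ is a constant that may change from line to line.

**Proof of Lemma 1.** By the continuous mapping theorem, $\sqrt n(\check\theta-\theta_*)$ converges to $U+A^{-1/2}g(Z)$, jointly with the vectors in Assumption 1(ii). This limit is independent of $\mathcal S$, and $g$ is bounded because $\mathcal Z$ is compact. Put $\bar U=A^{1/2}U$. Assumption 1(i) gives the convergence to $\xi$, with

$$-\mathbb E\xi=R(\check\theta)-R(\hat\theta)=\mathbb E\left[\tfrac12|g(Z)|^2+\bar U'g(Z)\right].$$

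The matrix $V=\operatorname{var}\bar U$ is nonsingular because $H_1$ is. Let $\zeta=V^{-1}\bar U\sim N(0,V^{-1})$. By (2), the finite coordinates of $Z-\zeta$ are uncorrelated with $\zeta$, so $Z-\zeta$ is independent of $\zeta$. Conditionally on $Z-\zeta=z$, Gaussian integration by parts gives $\mathbb E[(V\zeta)'g_z(\zeta)]=\mathbb E[\operatorname{div}g_z(\zeta)]$. Hence $\mathbb E[\bar U'g(Z)]=\mathbb E[\operatorname{div}g(Z)]$. □

**Proof of Lemma 2.** *Convergence.* We use the Birman–Schwinger operator $Bh=v_z^{1/2}\mathcal K(v_z^{1/2}h)$. Write $\mathcal E(f)=\int(2|\nabla f|^2+\kappa f^2)$. If $h$ is bounded with compact support, then $f=\mathcal K(v_z^{1/2}h)$ lies in the $\mathcal E$-closure of the test functions, and $\mathcal E(f)=\int v_z^{1/2}hf$. By (3),

$$\|Bh\|_2^2\le\rho\,\mathcal E(f)\le\rho\|h\|_2\|Bh\|_2 .$$

Thus $B$ has norm at most $\rho$ on $L^2$, and $h_i=B^iv_z^{1/2}$ satisfies $\|h_i\|_2\le C\rho^i$.

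On the unit ball, $K\in L^a$ for some $a>1$, and $\nabla K\in L^1$. Outside it, both functions are bounded and vanish at infinity. Split $K$ accordingly. Young's inequality and the uniform bounds on $\|v_z\|_1$ and $\|v_z\|_\infty$ give

$$\|Bh\|_{q'}\le C(\|h\|_q+\|h\|_2)\quad\text{if}\quad2\le q\le q'\le\infty,\quad \frac1q-\frac1{q'}\le1-\frac1a .$$

A fixed number of applications yields $\|h_i\|_\infty\le C\rho^i$. The terms of $u_z-1$ are the functions $\mathcal K(v_z^{1/2}h_i)$, $i\ge0$. These functions and their gradients are therefore bounded by $C\rho^i$, uniformly in $z$.

*The differential inequality.* It follows that $u_z\ge1$, that $u_z$ and $\nabla u_z$ are uniformly bounded, and that $u_z=1+\mathcal K(v_zu_z)$. Hence

$$2\nabla^2u_z=\kappa(u_z-1)-v_zu_z .$$

The right side is uniformly bounded and Lipschitz. By the interior Schauder estimate, $u_z$ has uniformly bounded continuous second derivatives. Since $u_{z+x}(y)=u_z(x+y)$, we have $g_z=2\nabla\log u_z$. This function is uniformly Lipschitz, and

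$$\mathcal Dg(z)=\frac{2\nabla^2u_z(0)}{u_z(0)}\le\kappa-v(z).$$

*Continuity.* Let $z^{(m)}\to z$ in $\mathcal Z$, and let $f_m\to f$ pointwise and boundedly. Then $\mathcal K(v_{z^{(m)}}f_m)\to\mathcal K(v_zf)$ pointwise. Indeed, dominated convergence applies on a ball of radius $L$ about the point of evaluation, and the rest of the integral is at most $C\sup_{|x|>L}K(x)$. The same argument applies to $\nabla K$.

It also applies when $v$ and $\kappa$ depend on convergent matrices, because $K$ and $|\nabla K|$ are continuous and decreasing in $\kappa$. By induction, each term of the series and its gradient have the required continuity. Uniform convergence transfers it to $g$. □

**Proof of Lemma 3.** Replacing an infinite $z_j$ by a finite point can only reduce $W_z$, so we take all $z_j$ finite. Rotate so that $\Omega$ is diagonal, normalize $\int f^2=1$, and let $X$ have density $f^2$. Let $j(x)$ attain the minimum in $W_z(x)$. Define the positive numbers

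$$a_i=4\int(\partial_if)^2,\qquad\sigma_i=\mathbb E(X_i+z_{j(X),i})^2 .$$

The left side of the lemma equals

$$\tfrac12\sum_i(a_i+\omega_i^2\sigma_i)\ \ge\ \sum_i\omega_i\sqrt{a_i\sigma_i}. \tag{A.1}$$

We use the following inequality (Stam, 1959; Carlen, 1991). If a density $p$ on $\mathbb R^m$ has entropy $h=-\int p\log p$ and Fisher information $\mathcal I=4\int|\nabla\sqrt p|^2$, then $h\ge\frac m2\log(2\pi em/\mathcal I)$.

Let $N$ be a set of $m$ coordinates, and let $p$ be the density of $X_N$. By Cauchy–Schwarz, $4\int(\partial_i\sqrt p)^2\le a_i$ for $i\in N$. The vector $(\sqrt{a_i}X_i)_{i\in N}$ thus has Fisher information at most $m$, and

$$h(X_N)\ge\tfrac12\sum_{i\in N}\log(2\pi e/a_i).$$

Next, let $\bar p$ be the equal mixture of the $M$ normal densities with means $-z_{j,N}$ and covariance $\operatorname{diag}(\sigma_i)_{i\in N}$. Apply Gibbs' inequality and retain only component $j(X)$ of the mixture:

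$$h(X_N)\le-\mathbb E\log\bar p(X_N)\le\log M+\tfrac12\sum_{i\in N}\log(2\pi e\sigma_i).$$

Take $N=\{i:a_i\sigma_i<1\}$. The two bounds show that the numbers $t_i=\{-\frac12\log(a_i\sigma_i)\}_+$ satisfy $\sum_it_i\le\log M$. This is also true if $N$ is empty.

Put $t_i^*=\frac12\{\log(\delta_i/\tau)\}_+$, so that $\sum_it_i^*=\log M$ and $\omega_ie^{-t_i^*}=\min(\delta_i,\tau)$. Then

$$\omega_i\sqrt{a_i\sigma_i}\ge\omega_ie^{-t_i}\ge\min(\delta_i,\tau)(1+t_i^*-t_i)\ge\min(\delta_i,\tau)+\tau(t_i^*-t_i).$$

The last step uses $t_i^*=0\le t_i$ when $\delta_i<\tau$. Summing over $i$ shows that (A.1) is at least $2G$. □

**Proof of Theorem 1.** Set

$$\lambda=8G+\varepsilon+\frac{2\pi^2\omega_1^2}{\varepsilon},\qquad\kappa=\lambda-2G+\frac\varepsilon2,\qquad\rho=1-\frac{\varepsilon}{2\lambda},\qquad v=\rho(\lambda-W)_+ .$$

To verify (3), we may assume that some $z_j$ is finite. We use the standard localization identity

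$$|\nabla(f\cos\varphi)|^2+|\nabla(f\sin\varphi)|^2=|\nabla f|^2+f^2|\nabla\varphi|^2, \tag{A.2}$$

with $\varphi=\frac\pi2\min\{1,(2\sqrt{W_z/\lambda}-1)_+\}$. Since $|\nabla\sqrt{W_z}|^2\le\omega_1^2/2$, we have $2|\nabla\varphi|^2\le\pi^2\omega_1^2/\lambda\le\varepsilon/2$.

Where $\cos\varphi\ne0$, we have $\min(W_z,\lambda)=W_z$. Where $\sin\varphi\ne0$, we have $\min(W_z,\lambda)\ge\lambda/4\ge2G$. Lemma 3, applied to $f\cos\varphi$, and (A.2) therefore give

$$\int\{2|\nabla f|^2+\min(W_z,\lambda)f^2\}\ge(2G-\varepsilon/2)\int f^2 .$$

This is (3). The other hypotheses of Lemma 2 are immediate, and all the quantities are continuous in $\Delta$.

The resulting correction has $\mathcal Dg\le\kappa-v\le\kappa$, which proves the last assertion of the theorem. Since $v\ge\lambda-W-\varepsilon/2$, it also satisfies

$$\mathcal Dg(z)\le\tfrac12|\Omega z_j|^2-2G+\varepsilon\qquad\text{for every }j.$$

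If $\Delta_j\succeq\Delta$, then $\frac12\operatorname{tr}(\Omega\Delta_j^{-1}\Omega)\le\frac12\sum_i\omega_i^2/\delta_i=G$. Now (2) and Lemma 1 give (5). □

**Proof of Theorem 2.** Replacing $g(z)$ by $\sqrt\delta\,g(\sqrt\delta z)$ reduces the problem to $\delta=1$. We can also assume that $\operatorname{var}Z_j=I$. To achieve this, add independent $N(0,I-\Delta_j^{-1})$ noise to $Z_j$, which preserves the covariance identity in (2). Averaging the final correction over this noise gives a correction with no larger risk, by Jensen's inequality.

Theorem 1 covers bounded $M$, so let $M\to\infty$. Constants and $o(1)$ terms below do not depend on the biases or on the correlations between the $Z_j$. Put

$$\Lambda=M^{1/(2k(k+1))},\qquad s=(\log\Lambda)^{-1/2},\qquad\alpha=(k+1)/\Lambda,$$

$$P(x)=(1+|x|)^{-k-1},\qquad P_\Lambda(x)=\Lambda^{-k}P(x/\Lambda),\qquad d(z)=\Big\{1+s^k\sum_jP_\Lambda(z_j)\Big\}^{-1}.$$

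Both $|\nabla\log P_\Lambda|$ and $|\nabla\log d|$ are at most $\alpha$.

*Step 1: a kernel that undoes the noise.* Fix a radial Schwartz probability density $\Psi$ with $\Psi(0)>0$ whose Fourier transform is supported in the unit ball. Let $\psi$ have Fourier transform $\hat\Psi(sy)e^{|y|^2/2}$. Then $\psi$ is radial, $\int\psi=1$, and

$$(\psi*\phi)(x)=s^{-k}\Psi(x/s)\ge0. \tag{A.3}$$

The transform is supported in $|y|\le1/s$, and its derivatives up to order $k+2$ are bounded by $Cs^{-C}\Lambda^{1/2}$. For large $M$, Fourier inversion thus gives

$$|\psi(x)|\le\Lambda^{2/3}(1+|x|)^{-k-2}. \tag{A.4}$$

*Step 2: a vector field.* We construct a Lipschitz field $F$ with

$$|F|\le C\Lambda^{k+1}P_\Lambda,\qquad\operatorname{div}F-\alpha|F|\ge\psi+P-C_0P_\Lambda, \tag{A.5}$$

where $C_0$ depends only on $k$. Regard radial functions as functions of the radius, and set

$$F_1(x)=\frac{x}{|x|^k}\int_0^{|x|}(\psi-\phi)(r)\,r^{k-1}dr .$$

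Then $\operatorname{div}F_1=\psi-\phi$. Because $\psi-\phi$ integrates to zero, (A.4) gives $|F_1|\le C\Lambda^{2/3}P$. Hence $\operatorname{div}F_1-\alpha|F_1|\ge\psi-C_1P$ for a constant $C_1$.

Let $\chi(r)=e^{(k+1)r}$ on $[0,1]$. Let $\chi$ fall linearly to zero on $[1,2]$ and vanish thereafter. Set

$$F_2(x)=(C_1+1)\,\chi(|x|/\Lambda)\,\frac{x}{|x|^k}\int_0^{|x|}P(r)\,r^{k-1}dr .$$

For $|x|<\Lambda$, we have $\operatorname{div}F_2-\alpha|F_2|=(C_1+1)\chi P\ge(C_1+1)P$. For $|x|>\Lambda$, each of $|\operatorname{div}F_2|$, $\alpha|F_2|$ and $P$ is at most $CP_\Lambda$. Finally, $F_2$ is bounded by a constant and supported in $|x|\le2\Lambda$, and $P\le\Lambda^kP_\Lambda$. Thus $F=F_1+F_2$ satisfies (A.5).

*Step 3: two corrections.* We have $0\le1-d\le1$ and $\int(1-d_z)\le m$, where $m=Ms^k\int P$. Fix $\eta>0$, and let $t$ be the radius of a ball of volume $2m/\eta$. If $\bar f$ is the moving average of $f$ over such balls, then

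$$\|f-\bar f\|_2\le t\|\nabla f\|_2,\qquad\|\bar f\|_\infty^2\le\frac{\eta}{2m}\|f\|_2^2 .$$

Using $f^2\le2(f-\bar f)^2+2\bar f^2$, we obtain

$$\int(1-d_z)f^2\le2t^2\int|\nabla f|^2+\eta\int f^2 .$$

Apply Lemma 2 with $v=(1-d)/(2t^2)$, $\kappa=\eta/t^2$ and $\rho=1/2$. It gives a correction $g_0$ with

$$\mathcal Dg_0\le\beta(C_0+1)\{2\eta-(1-d)\},\qquad\beta=\frac1{2t^2(C_0+1)} .$$

For fixed $\eta$, $\beta$ is a constant multiple of $M^{-2/k}\log M$.

Next let $g_1(z)=-\beta s^kd(z)\sum_jF(z_j)$. Since $s^kd\sum_jP_\Lambda(z_j)=1-d$, (A.5) gives $|g_1|^2\le C\beta^2M^{1/k}=o(\beta)$ and

$$\operatorname{div}g_1\le\beta C_0(1-d)-\beta s^kd\sum_j(\psi+P)(z_j).$$

By convexity of $\mathcal D$, the correction $g=(g_0+g_1)/2$ satisfies

$$\mathcal Dg\le\frac\beta2\Big\{2\eta(C_0+1)+o(1)-(1-d)-s^kd\sum_j(\psi+P)(z_j)\Big\}. \tag{A.6}$$

*Step 4: expectations.* Let $\bar z_j=\mathbb EZ_j$. Infinite coordinates contribute nothing and are ignored. With $N^*=\max_j|Z_j-\bar z_j|$, the ratio $d(Z)/d(\bar z)$ lies between $e^{-\alpha N^*}$ and $e^{\alpha N^*}$. The union bound $\mathbb P(N^*>r)\le CMe^{-r^2/4}$ therefore gives

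$$\|d(Z)/d(\bar z)-1\|_2\le C\Lambda^{-1}\sqrt{\log M}.$$

The ratio $P(x+y)/P(x)$ lies between $(1+|y|)^{-k-1}$ and $(1+|y|)^{k+1}$. Together with (A.4), this yields

$$\|(\psi+P)(Z_j)\|_2\le C\Lambda^{2/3}P(\bar z_j),\qquad\mathbb EP(Z_j)\ge P(\bar z_j)/C .$$

Since $\Lambda^{-1/3}\sqrt{\log M}\to0$, Cauchy–Schwarz and (A.3) show that, for large $M$ and every $j$,

$$\mathbb E[d(Z)(\psi+P)(Z_j)]\ge d(\bar z)\,s^{-k}\Psi(\bar z_j/s)\ge0 .$$

If some $b_j=0$, then $\bar z_j=0$. Taking expectations in (A.6) gives

$$\mathbb E\mathcal Dg(Z)\le\frac\beta2\big\{2\eta(C_0+1)+o(1)-(1-d(\bar z))-d(\bar z)\Psi(0)\big\}.$$

Choose $\eta$ so that $2\eta(C_0+1)=\frac12\min\{1,\Psi(0)\}$. For large $M$ the right side is at most $-\frac\beta8\min\{1,\Psi(0)\}$, and Lemma 1 completes the proof. □

**Proof of Theorem 3.** We use the sharp Sobolev inequality (Talenti, 1976): for $k\ge3$,

$$S_k\|f\|_{2k/(k-2)}^2\le\|\nabla f\|_2^2,\qquad S_k=\pi k(k-2)\gamma_k .$$

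By Hölder's inequality it implies, for any function $a\ge0$,

$$\int af^2\le S_k^{-1}\|a\|_{k/2}\int|\nabla f|^2. \tag{A.7}$$

(i) Let $v(z)=\max_ja_j(z_j)$, where

$$a_j(x)=\rho k^2\gamma_kw_j^{2/k}(\det\Delta_j)^{1/k}\exp\left(-\frac{x'\Delta_jx}{k-2}\right).$$

The exponential factor has $L^{k/2}$ norm $2\pi\frac{k-2}k(\det\Delta_j)^{-1/k}$, so $\|a_j\|_{k/2}=2\rho S_kw_j^{2/k}$. Hence

$$\int v_z^{k/2}\le\sum_j\int a_j^{k/2}\le(2\rho S_k)^{k/2},$$

and (A.7) gives (3) with $\kappa=0$. By Lemmas 1 and 2, the gain is at least $\max_j\mathbb Ea_j(Z_j)$.

For finite $b_j$, the variable $Z_j'\Delta_jZ_j$ is noncentral $\chi^2_k$ with noncentrality $\nu_j$. Its Laplace transform at $1/(k-2)$ is $(1-2/k)^{k/2}e^{-\nu_j/k}$, which gives the stated bound.

(ii) Let $\varphi=\frac\pi2\min\{1,(4\sqrt{W/(2G)}-3)_+\}$. Then $\varphi=0$ for $W\le9G/8$, $\varphi=\pi/2$ for $W\ge2G$, and $|\nabla\varphi|^2\le\pi^2\omega_1^2/G$.

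The set $\{W_z\le2G\}$ is covered by $M$ balls of radius $2\sqrt G/\omega_k$, and the unit ball has volume at most $(2\pi e/k)^{k/2}$. By (A.7),

$$\int|\nabla\varphi_z|^2f^2\le\eta\int|\nabla f|^2,\qquad\eta=\frac{8\pi^3e\,M^{2/k}\omega_1^2}{kS_k\,\omega_k^2}=O(k^{-2}).$$

Here we used $\omega_1/\omega_k\le\delta_1/\delta_k$ and $S_k\sim\pi ek/2$. Lemma 3, applied to $f\cos\varphi_z$, and (A.2) now give

$$\int(2G-W_z)\cos^2(\varphi_z)\,f^2\le(1+\eta)\int2|\nabla f|^2 .$$

Thus Lemma 2 applies with $\kappa=0$, $\rho=1-1/k$ and

$$v=\frac{\rho}{1+\eta}(2G-W)_+\cos^2\varphi .$$

Since $v\ge0$, the corrected estimator is never worse than $\hat\theta$.

Suppose that $b_j=0$ and $\Delta_j\succeq\Delta$. The covariance of $\Omega Z_j$ has trace at most $2G$ and norm at most $\tau$. So $L=\frac12|\Omega Z_j|^2$ has mean at most $G$ and variance at most $\tau G$. Chebyshev's inequality gives $\mathbb P(L>9G/8)\le64\tau/G$. Because $W(Z)\le L$,

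$$\mathbb Ev(Z)\ge\frac\rho{1+\eta}\left\{\mathbb E(2G-L)-2G\,\mathbb P(L>9G/8)\right\}\ge\frac{\rho}{1+\eta}(G-128\tau).$$

Finally, $G\ge\frac k2\min(\delta_k,\tau)\ge\frac k2\tau\delta_k/\delta_1$, so $\tau/G=O(1/k)$. □

## B Appendix: Proofs of the Results in Section 3

**Proof of Theorem 4.** Rotate so that $\Delta$ is diagonal, and write $\mu_j=\Delta^{1/2}a_j$. Give the correct index $J$ a prior. Give $\vartheta$ an independent normal prior whose variance tends to infinity. The sample carries information about $J$ only through $X=a_J+N$, where $N\sim N(0,I)$. The Bayes risk tends to

$$\tfrac k2+\tfrac12\mathbb E|\Delta^{1/2}\{N-\mathbb E(N\mid X)\}|^2,$$

while $R_n(\hat\theta)=\frac12(k+\operatorname{tr}\Delta)$. Hence, for any points $a_j$ and any prior on $J$,

$$2G^*\le\mathbb E|\Delta^{1/2}\mathbb E(N\mid X)|^2. \tag{B.1}$$

(i) We choose the points at random, as in the covering argument of Wyner (1975). The truncation step follows Chatterjee and Diaconis (2018).

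Set $a_{j,i}=0$ for $i>\ell$. These coordinates contribute $\sum_{i>\ell}\delta_i$ to (B.1), which settles the case $\ell=0$. From now on we work with the first $\ell$ coordinates. Put $s_i=\delta_i/(e^\varepsilon\tau)$, draw $a_1,\dots,a_M$ independently from $N(0,\operatorname{diag}(s_i-1))$, and let $J$ be uniform.

Averaged over the points, $(a_J,X)$ is Gaussian and $\mathbb E(N_i\mid X)=X_i/s_i$. Define

$$F_i(a,x)=\sqrt{\delta_i}\,(x_i-a_i-x_i/s_i).$$

The vector $F=F(a_J,X)$ is centered, Gaussian and independent of $X$. With $\sigma^2=\ell\delta_1$, it satisfies $\mathbb E|F|^2\le\sigma^2$ and $\mathbb E|F|^4\le3\sigma^4$.

Let $D=\mathbb E(F\mid X,a_1,\dots,a_M)$, so that $\mathbb E(D\mid X)=0$. Averaging (B.1) over the points gives

$$2G^*\le\sum_{i>\ell}\delta_i+\ell e^\varepsilon\tau+\mathbb E|D|^2\le2e^\varepsilon G+\mathbb E|D|^2. \tag{B.2}$$

Let $p$ be the unconditional density of $X$, and put $L_j=\phi(X-a_j)/p(X)$. Let $\mathbb E_0$ refer to the law under which $X$ and the points keep their distributions but are independent. The true law has density $M^{-1}\sum_jL_j$ with respect to this law, and $D=\sum_jL_jF(a_j,X)/\sum_jL_j$. Therefore

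$$\mathbb E|D|=\mathbb E_0\Big|M^{-1}\sum_jL_jF(a_j,X)\Big| .$$

Under $\mathbb E_0$ and given $X$, the summands are iid with mean zero. Split each summand according to whether $L_j\le t$, and center the two parts. Bounding the first part in $L^2$ and the second in $L^1$ gives

$$\mathbb E|D|\le\sigma\left\{\sqrt{t/M}+2\,\mathbb P(L_J>t)^{1/2}\right\}. \tag{B.3}$$

Now

$$\log L_J=I_0+\tfrac12\sum_{i\le\ell}(X_i^2/s_i-N_i^2),\qquad I_0=\tfrac12\sum_{i\le\ell}\log s_i\le\log M-\varepsilon\ell/2,$$

where the inequality follows from (4). The terms $\frac12(X_i^2/s_i-N_i^2)$ are independent. Each is distributed as $\sqrt{1-1/s_i}$ times a product of two independent standard normals. Its moment generating function at $u\in[0,\frac12]$ is thus at most $(1-u^2)^{-1/2}\le e^{u^2}$.

Take $t=\exp(I_0+\varepsilon\ell/4)$ and $u=\varepsilon/8$. Then $t/M\le e^{-\varepsilon\ell/4}$, and Chernoff's bound gives $\mathbb P(L_J>t)\le e^{-\varepsilon^2\ell/64}$. By (B.3), $\mathbb E|D|\le3\sigma e^{-\varepsilon^2\ell/128}$. Hölder's and Jensen's inequalities yield

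$$\mathbb E|D|^2\le(\mathbb E|D|)^{2/3}(\mathbb E|F|^4)^{1/3}\le3\sigma^2e^{-\varepsilon^2\ell/192}.$$

Substitution in (B.2) proves (i).

(ii) Let $m=\lfloor M^{1/k}\rfloor$ and $s=(1+\log m)^{-1/2}$. Define

$$\alpha_i=\sqrt{\frac2{m+1}}\,\sin\frac{\pi i}{m+1}\quad(1\le i\le m),$$

and let $\alpha_i=0$ for all other integers $i$. Then $\sum_i\alpha_i^2=1$, and $\sum_i(\alpha_{i+h}-\alpha_i)^2\le\pi^2h^2/m^2$ for every integer $h$.

Let the coordinates of $a_J$ be independent, each equal to $si$ with probability $\alpha_i^2$. This prior uses at most $M$ points. Each coordinate of $X$ has density $p=\sum_i\alpha_i^2\phi_i$, where $\phi_i(x)=\phi(x-si)$. The conditional mean of the noise in that coordinate is $-p'/p$, so (B.1) becomes

$$2G^*\le(\operatorname{tr}\Delta)\int\frac{(p')^2}{p}. \tag{B.4}$$

Let $q=\sum_{i\in\mathbb Z}\phi_i$. Poisson summation gives

$$q(x)=\frac1s\Big\{1+2\sum_{h\ge1}e^{-2\pi^2h^2/s^2}\cos(2\pi hx/s)\Big\},$$

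so that $q\ge1/(2s)$ and $|q'/q|\le C/(sm)$. Also,

$$p'q-pq'=\frac s2\sum_{i,l}(\alpha_i^2-\alpha_l^2)(i-l)\phi_i\phi_l .$$

Since $\sum_{i,l}(\alpha_i+\alpha_l)^2\phi_i\phi_l\le4pq$, Cauchy–Schwarz gives

$$\int p\left(\frac{p'}p-\frac{q'}q\right)^2\le s^2\sum_{i,l}(\alpha_i-\alpha_l)^2(i-l)^2\int\frac{\phi_i\phi_l}q\le\frac{Cs^3}{m^2}\sum_{h\in\mathbb Z}h^4e^{-s^2h^2/4}\le\frac C{s^2m^2}.$$

Hence $\int(p')^2/p\le C(1+\log m)/m^2$. Part (ii) follows from (B.4) and $m\ge M^{1/k}/2$. □

**Proof of Corollary 1.** Part (i) combines Theorem 2 with Theorem 4(ii).

For (ii), the last term in Theorem 4(i) is at most $C\delta_1/\varepsilon^2$, which is $o(G)$ if $G/\delta_1\to\infty$. If $\Delta=\delta I$, then $\ell$ is $0$ or $k$. The ratio of that term to $G$ is then at most $3M^{2/k}e^{-\varepsilon^2k/192}$, which tends to zero when $k\to\infty$ and $\log M=o(k^2)$. In both cases $\limsup G^*/G\le e^\varepsilon$ for every $\varepsilon\in(0,1]$, while $G^*\ge G$.

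For (iii), in the spherical case use Theorem 3(i) with $w_j=1/M$ and $\rho=1-1/k$. In the other case use Theorem 3(ii), noting that $G/\delta_1\ge\frac k2M^{-2/k}\delta_k/\delta_1\to\infty$. □
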